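# Random Added Information in the Sequential Constraint Method: The Critical Exponents 1/2, 7/12 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential constraint method solves a variational inequality over the common fixed points of firmly nonexpansive operators, and summable added information preserves its convergence on every such problem. We ask when a single realization of independent centered errors of size $\beta_n^\gamma$, where $\beta_n$ is the step size, has the same property. In an infinite-dimensional Hilbert space, the critical exponent is $\gamma=7/12$ for errors in a finite-dimensional subspace and $\gamma=3/4$ for unrestricted errors. For proximal operators it is $1/2$ in both cases.

**Key words:** Firmly nonexpansive; Fixed point; Hybrid steepest descent method; Nonsummable errors; Variational inequality.

## 1 Introduction

Systems of convex constraints and of monotone inclusions in a Hilbert space $\mathcal H$ can often be written as the *common fixed point problem*
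$$\text{find } x\in\mathcal C:=\bigcap_{i=1}^m\operatorname{Fix}T_i ,$$
where $T_1,\dots,T_m$ are firmly nonexpansive [2]. One selects a particular solution, such as the one of minimal norm, by solving a strongly monotone *variational inequality* over $\mathcal C$. The classical scheme for this is Yamada's hybrid steepest descent method [20].

Prangprakhon, Nimana and Petrot [16] proposed a variant, the *sequential constraint method*. At iteration $n$, a vector $e_i^n$, called *added information*, is added to the value of each $T_i$. Their strong convergence theorem assumes $\sum_n\|e_i^n\|<\infty$, as does earlier work on inexact compositions [10]. This hypothesis does not mention the problem, so one sequence $\{e_i^n\}$ is harmless for all choices of the operators. We call such a sequence *admissible*.

Several results go beyond summability. Anchored methods tolerate errors of size $o(\beta_n)$, where $\beta_n$ is the step size [3], and bounded errors still give approximate solutions [15]. These statements use only the norms of the errors. Stochastic fixed point methods [4, 5, 9, 11] allow random errors, but the operators are fixed before the errors are drawn, so the exceptional null set depends on the problem. Problem-independent noise conditions are known in stochastic approximation [14, 18]. There the operator is multiplied by a vanishing step, whereas the $T_i$ act at full strength. For *linear* contractions, random weights that work for all operators at once are a classical subject [1, 8, 17].

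In this paper we ask how large a random admissible sequence can be. For independent centered errors of size $\beta_n^\gamma$ and $\dim\mathcal H=\infty$, we find the following critical values of $\gamma$.

| Operators $T_i$ | Errors in a finite-dimensional subspace | Unrestricted errors |
|---|---|---|
| proximal | $1/2$ | $1/2$ |
| firmly nonexpansive | $7/12$ | $3/4$ |

For example, take $m=1$, $\beta_n=1/n$, constant relaxation, and $e_1^n=\pm n^{-\gamma}v$ with $v\neq0$. If $\gamma>7/12$, then for almost every choice of signs the method solves every problem. If $\gamma<7/12$, then for almost every choice of signs its iterates are unbounded on some minimal norm problem.

Sect. 2 collects the tools and Sect. 3 states the problem. Sect. 4 recalls the algorithm and states the two main theorems. Convergence is proved in Subsects. 4.1 and 4.2, and sharpness in Subsects. 4.3 and 4.4.

## 2 Preliminaries

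Throughout, $\mathcal H$ is a real Hilbert space, and intervals of indices consist of integers. The letters $c,C$ denote positive constants. They may depend on the fixed data but not on the running indices or on the large parameters $N,M$. We write $a\asymp a'$ if $ca\le a'\le Ca$.

An operator $T$ is *firmly nonexpansive* (FNE) if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$ in its domain. The first two facts are in [2].

**Fact 1.** $T$ is FNE if and only if $Id-T$ is FNE, and if and only if $2T-Id$ is nonexpansive. Hence, by the Kirszbraun–Valentine theorem, an FNE operator on a subset of $\mathcal H$ extends to an FNE operator on $\mathcal H$. If $T:\mathcal H\to\mathcal H$ is FNE, $x_k\rightharpoonup z$ and $x_k-Tx_k\to0$, then $Tz=z$.

**Fact 2.** If $f$ is proper, convex and lower semicontinuous, then $Id-\operatorname{prox}_f=\nabla\psi$ for a function $\psi$ satisfying
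$$0\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac12\|y-x\|^2\qquad(x,y\in\mathcal H).$$

We also need two moment inequalities, valid for $2\le p<\infty$.

**Fact 3** (Burkholder [7]). Martingale differences $X_j$ with values in a Hilbert space satisfy $\|\sum_jX_j\|_{L^p}\le C_p(\sum_j\|X_j\|_{L^p}^2)^{1/2}$.

**Fact 4** (Whittle [19]). Let $\omega\in\mathbb R^d$ have i.i.d. centered coordinates with all moments finite, and let $\mathsf X,\mathsf Y:\mathbb R^d\to\mathcal H$ be linear. Then, with $C_p$ independent of $d,\mathsf X,\mathsf Y$,
$$\big\|\langle\mathsf X\omega,\mathsf Y\omega\rangle-\mathbb E\langle\mathsf X\omega,\mathsf Y\omega\rangle\big\|_{L^p}\le C_p\|\mathsf X^*\mathsf Y\|_{HS}\le C_p\|\mathsf X\|_{HS}\|\mathsf Y\|_{op}.$$

For a family of random variables depending on $N$, we write $X\prec a$ if the following holds for all $\delta,D>0$: outside an event of probability $O(N^{-D})$, all members of the family satisfy $\|X\|\le N^\delta a$ simultaneously. By Markov's inequality, this is so if the family has $N^{O(1)}$ members and $\|X\|_{L^p}\le C_pa$ for every $p$.

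For a finitely supported sequence $u$, put $\hat u(\theta)=\sum_ju_je^{\mathrm ij\theta}$.

**Proposition 5.** *Let $u$ be supported in $[0,N]$.*

*(i) If one of the sequences $u,y$ is scalar, then $\sum_s\|\sum_ju_jy_{j+s}\|^2\le\|\hat u\|_\infty^2\sum_j\|y_j\|^2$.*

*(ii) If $u$ is random and $\|\hat u(\theta)\|_{L^p}\le C_pa$ for all $\theta$ and $p$, then $\|\hat u\|_\infty\prec a$.*

**Proof.** Part (i) follows from Parseval's identity. For (ii), we have $\|\hat u'\|_\infty\le N^2\|\hat u\|_\infty$. So $\|\hat u\|_\infty$ is at most twice the maximum over a fixed grid of $O(N^2)$ points. ∎

## 3 Problem Statement

**Problem (VIP).** Let $T_1,\dots,T_m:\mathcal H\to\mathcal H$ be FNE with $\mathcal C\ne\emptyset$. Let $F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, with $\eta>0$. Find $\bar u\in\mathcal C$ such that
$$\langle F(\bar u),z-\bar u\rangle\ge0\qquad\text{for all }z\in\mathcal C .$$

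This problem has exactly one solution [20].

Two examples are singled out in [16]. In the first, the $T_i$ are resolvents of maximally monotone operators, which covers every instance of (VIP). In the second, $T_i=\operatorname{prox}_{f_i}$ with $f_i$ as in Fact 2. We call such an instance *proximal*. Metric projections are a special case. We shall see that the two examples tolerate different amounts of noise.

## 4 Algorithm and its Convergence Analysis

We first recall the method of [16].

> **Algorithm 1: Sequential Constraint Method.**
>
> **Initialization.** Take $x^1\in\mathcal H$ and $\mu\in(0,2\eta/\kappa^2)$.
>
> **Iterative Step.** For $n\ge1$, compute
> $$\varphi_0^n=x^n-\mu\beta_nF(x^n),\qquad\varphi_i^n=T_i\varphi_{i-1}^n+e_i^n\quad(i=1,\dots,m),$$
> $$x^{n+1}=(1-\lambda_n)\varphi_0^n+\lambda_n\varphi_m^n .$$

We fix $m$ and deterministic parameters
$$\beta_n=\beta n^{-b},\qquad\lambda_n\in[\varepsilon,1],\qquad\text{where }\beta,b,\varepsilon\in(0,1].$$
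A sequence $\{e_i^n\}$ is *admissible* if $x^n\to\bar u$ strongly for every instance of (VIP) and every initialization. It is *prox-admissible* if this holds for every proximal instance and every initialization.

We study the random sequences
$$e_i^n=\beta_n^\gamma\zeta_i^n,\qquad\gamma>0,$$
where the vectors $\zeta^n=(\zeta_1^n,\dots,\zeta_m^n)\in\mathcal H^m$, $n\geq1$, are independent and centered, and $\sup_n\mathbb E\|\zeta^n\|^p<\infty$ for every $p$. No independence is required within one iteration.

**Theorem 6.** *Almost surely, the sequence $\{e_i^n\}$ is*

*(i) admissible, if $\gamma>3/4$;*

*(ii) admissible, if $\gamma>7/12$ and all $\zeta_i^n$ take values in a fixed finite-dimensional subspace;*

*(iii) prox-admissible, if $\gamma>1/2$.*

None of these exponents can be lowered.

**Theorem 7.** *Let $\dim\mathcal H=\infty$ and $\lambda_n\equiv\lambda\in(0,1]$. Take $F=Id$, $\mu=1$, $x^1=0$ and $T_2=\dots=T_m=Id$. In each case below $T_10=0$, so that $\bar u=0$.*

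*(i) Let $\gamma\le3/4$ and $\sum_i\zeta_i^n=\pm v_n$, with $\{v_n\}$ orthonormal. For every choice of signs there is a linear FNE operator $T_1$ for which $x^n\not\to0$.*

*(ii) Let $\gamma<7/12$. Suppose that the $\zeta^n$ are identically distributed, that the $\zeta_i^n$ lie in a fixed finite-dimensional subspace, and that $\sum_i\zeta_i^1$ is not almost surely zero. Then almost surely there is an FNE operator $T_1$ for which $\{x^n\}$ is unbounded.*

*(iii) Let $\gamma\le1/2$, with $\zeta^n$ as in (ii). For $T_1=Id=\operatorname{prox}_0$, almost surely $x^n\not\to0$.*

**Remark 8.** For $\gamma\le1$, Theorem 6 cannot follow from a condition on the norms of the errors. Indeed, take the setting of Theorem 7 with $T_1=Id$ and $\sum_ie_i^n=\beta_nv$, where $v\neq0$. Then $x^n\to\lambda v\ne\bar u$.

### 4.1 Preliminary Convergence Results

Since the operators may depend on the whole error sequence, the iterates need not be adapted to it. We therefore bound the correlation of the noise with *every* sequence that has the regularity of an orbit.

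Let $N=64^{k_0}$ with $k_0\ge1$. Let $\xi_0,\dots,\xi_{N-1}$ be independent centered vectors with $\|\xi_j\|_{L^p}\le C_p\sigma$ for all $p$, and put $\xi_j=0$ for other $j$. For $y=(y_0,\dots,y_N)\in\mathcal H^{N+1}$, define
$$A(y)=\max\Big\{\Big|\sum_{j\in I}\langle\xi_{j+s},y_j\rangle\Big|:s\in\mathbb Z,\ I\subset[0,N)\text{ an interval}\Big\},$$
$$\Gamma(j,k)=\langle y_{j+1},y_{k+1}\rangle-\langle y_j,y_k\rangle-\langle\xi_j,y_k\rangle-\langle y_j,\xi_k\rangle\qquad(0\le j,k<N).$$
For $R\ge1$ consider the following conditions. Each sum runs over all $j$ for which its term is defined.

- **(a)** $\max_j\|y_j\|\le R$ and $\sum_j\|y_{j+1}-y_j\|^2\le R^2$.
- **(b)** $\sum_j|\Gamma(j,j+l)|\le R^2$ for every $l\ge0$.
- **(c)** $\sum_j\|y_{j+l}-y_j\|^2\le lR^2$ for every $l\ge1$.

**Lemma 9.** *The following bounds hold simultaneously for all $y$ and $R$ satisfying the stated conditions.*

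*(i) Under (a), $A(y)\prec\sigma N^{3/4}R$.*

*(ii) Under (a) and (b), $A(y)\prec\sigma N^{7/12}R$, provided that $\sigma\le N^{-7/12}$ and the $\xi_j$ lie in a fixed finite-dimensional subspace.*

*(iii) Under (a) and (c), $A(y)\prec\sigma N^{1/2}R$.*

**Proof.** Only $O(N^3)$ pairs $(s,I)$ matter. So we fix one pair, put $z_j=\sigma^{-1}\xi_{j+s}\mathbf 1_I(j)$, and estimate $\sum_j\langle z_j,y_j\rangle$. All exceptional events below depend on $\xi$ alone.

Let $\mathsf E_k$ replace a sequence on $[0,N)$ by its averages over consecutive blocks of length $8^k$. Write
$$z=\sum_{k=1}^{k_1}(\mathsf E_{k-1}-\mathsf E_k)z+\mathsf E_{k_1}z ,$$
with $k_1=k_0$ in (i) and (ii), and $k_1=2k_0$ in (iii). Call the $k$th summand a *detail* of scale $h=8^k$, and the last term the *coarse part*, of scale $h=8^{k_1}$. There are $O(\log N)$ terms, so it suffices to treat one term $u$.

The restrictions of $u$ to the blocks of length $h$ are independent and centered. By Fact 3,
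$$\|u_j\|_{L^p}\le C_ph^{-1/2}.\tag{1}$$
Moreover, a detail sums to zero on each block.

*Parts (i) and (iii).* The coarse part contributes $\prec Nh^{-1/2}R$, which is the required bound. For a detail, subtract from $y$ its mean on each block. The Cauchy–Schwarz inequality then gives
$$\Big|\sum_j\langle u_j,y_j\rangle\Big|^2\prec\frac Nh\cdot\frac1h\sum_{l=1}^{h-1}\sum_j\|y_{j+l}-y_j\|^2 .$$
In (i) the inner sum is at most $l^2R^2$, so the right side is at most $NhR^2\le N^{3/2}R^2$. In (iii) the right side is at most $NR^2$.

*Part (ii).* By expanding in an orthonormal basis of the subspace, we may assume that $u$ is scalar. We must show that $\|\sum_ju_jy_j\|\prec N^{7/12}R$.

Put $W=h^{5/3}$. Then $h$ divides $W$, and $W$ divides $N/2$. Partition $[0,N)$ into intervals $J$ of length $W$. Let $\mathcal S=[0,W]$, except that $\mathcal S=[-W,0]$ for the last $J$. The sets $J^*=J+\mathcal S$ lie in $[0,N)$ and cover each index at most three times. For $s\in\mathcal S$, put
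$$Y_s^J=\sum_{j\in J}u_jy_{j+s},\qquad\Xi_s^J=\sum_{j\in J}u_j\xi_{j+s}.$$
We claim that
$$\sum_{J,s}\|Y_s^J\|^2\prec h^2WR^2,\qquad\sum_{J,s}\|\Xi_s^J\|^2\prec\sigma^2NW/h.\tag{2}$$

For the coarse part, (1), Fact 3 and Proposition 5(ii) give $\|\widehat{u\mathbf 1_J}\|_\infty^2\prec W$. By Proposition 5(i), the first sum is $\prec WNR^2=h^2WR^2$.

For a detail, let $d_j=\sum_{i\le j}u_i$. Then $d_j$ depends only on the block containing $j$, vanishes at the end of each block, and satisfies $\|d_j\|_{L^p}\le C_p\sqrt h$. Thus $\|\widehat{d\mathbf 1_J}\|_\infty^2\prec h^2W$. Since
$$Y_s^J=-\sum_{j\in J}d_j(y_{j+s+1}-y_{j+s}),$$
the first bound in (2) follows from Proposition 5(i) and (a). The second follows in the same way from $\|\widehat{\xi\mathbf 1_{J^*}}\|_\infty^2\prec\sigma^2W$ and $\sum_ju_j^2\prec N/h$.

Next, for $0\le l<W$, let $a_l$ be the maximum of $|\sum_{j\in I'}u_ju_{j+l}|$ over all intervals $I'$ such that $I'$ and $I'+l$ lie in the same $J$. By (1), $a_l\prec W/h$. If $l\ge h$, group the terms according to the block containing $j+l$. Since $j$ lies in an earlier block, the groups are martingale differences. There are at most $W/h$ groups, each of $L^p$ norm at most $C_p$. Hence $a_l\prec\sqrt{W/h}$ for $l\ge h$, and
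$$\sum_{l<W}a_l\prec W+W^{3/2}h^{-1/2}\le2h^2.\tag{3}$$

By the definition of $\Gamma$,
$$\|Y_{s+1}^J\|^2-\|Y_s^J\|^2=2\langle Y_s^J,\Xi_s^J\rangle+\sum_{j,k\in J}u_ju_k\Gamma(j+s,k+s).$$
For each $J$, telescope this identity between $0$ and an $s\in\mathcal S$ that minimizes $\|Y_s^J\|$. The resulting coefficient of $\Gamma(i,i\pm l)$ has modulus at most $a_l$, and it vanishes unless $i\in J^*$. Summing over $J$ and using (b), (2) and (3), we obtain
$$\sum_J\|Y_0^J\|^2\le\frac1W\sum_{J,s}\|Y_s^J\|^2+2\sum_{J,s}\|Y_s^J\|\|\Xi_s^J\|+6R^2\sum_{l<W}a_l\prec h^2R^2+\sigma RW\sqrt{hN}.$$
Since $h\le\sqrt N$, we have $\sigma W\sqrt{hN}=h^2\sigma N^{1/2}h^{1/6}\le h^2\sigma N^{7/12}\le h^2$. Therefore
$$\Big\|\sum_ju_jy_j\Big\|\le\sum_J\|Y_0^J\|\prec\sqrt{N/W}\,hR=N^{1/2}h^{1/6}R\le N^{7/12}R.\qquad∎$$

We now turn to Algorithm 1 with $\gamma>1/2$. After a translation we may assume that $\bar u=0$. Put
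$$g_i^n=\varphi_{i-1}^n-T_i\varphi_{i-1}^n,\qquad g^n=\sum_ig_i^n,\qquad p_n=\sum_i\langle g_i^n,\varphi_{i-1}^n\rangle,$$
$$e^n=\sum_ie_i^n,\qquad\bar e_n=\sum_i\|e_i^n\|,\qquad\alpha_n=\mu\eta\beta_n/2 .$$
By Fact 1, $\langle g_i^n,\varphi_{i-1}^n\rangle\ge\|g_i^n\|^2$, so $p_n\ge\sum_i\|g_i^n\|^2$. By the Borel–Cantelli lemma, $\bar e_n^2=o(\beta_n)$ almost surely. We work on this event, which does not depend on the problem.

**Lemma 10.** *For all large $n$,*
$$\|x^{n+1}\|^2\le(1-2\alpha_n)\|x^n\|^2-2\mu\beta_n\langle F(0),x^n\rangle-\tfrac\varepsilon2p_n+2\lambda_n\langle e^n,x^n\rangle+o(\beta_n),\tag{4}$$
$$\|x^{n+1}\|^2\le(1-\alpha_n)\|x^n\|^2-\tfrac\varepsilon2p_n+2\lambda_n\langle e^n,x^n\rangle+C\alpha_n.\tag{5}$$

**Proof.** We omit the index $n$ where possible. From $\varphi_0=\varphi_{i-1}+\sum_{j<i}(g_j-e_j)$ we get
$$\langle g,\varphi_0\rangle=p+\sum_{j<i}\langle g_i,g_j-e_j\rangle\ge\tfrac12p+\tfrac12\|g\|^2-\bar e\sqrt{mp}.$$
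Since $x^{n+1}=\varphi_0-\lambda g+\lambda e$, $\lambda\le1$ and $4\bar e\sqrt{mp}\le p/2+8m\bar e^2$, it follows that
$$\|x^{n+1}\|^2\le\|\varphi_0\|^2-\tfrac\lambda2p+2\lambda\langle e,\varphi_0\rangle+9m\bar e^2 .$$
Strong monotonicity gives
$$\|\varphi_0\|^2+2\lambda\langle e,\varphi_0-x\rangle\le(1-4\alpha_n)\|x\|^2-2\mu\beta_n\langle F(0),x\rangle+2\mu^2\beta_n^2\|F(x)\|^2+\bar e^2 .$$
Now (4) follows from $\|F(x)\|\le\kappa\|x\|+\|F(0)\|$. Young's inequality then gives (5). ∎

We divide the iterations into deterministic windows. Let $t_n=\sum_{k<n}\lambda_k$ and $n(j)=\max\{n:t_n\le j\}$, so that $1\le n(j+1)-n(j)\le2/\varepsilon$. Put $j_1=1$ and $j_{r+1}=j_r+N_r$, where $N_r$ is the largest power of $64$ not exceeding $j_r^b$. With $n_r=n(j_r)$, we have
$$N_r\ge r^b/64,\qquad n_{r+1}-n_r\asymp N_r,\qquad\beta_n\asymp1/N_r\ \text{ on }[n_r,n_{r+1}].\tag{6}$$
Define
$$B_r=\max_{n_r\le n\le n_{r+1}}\Big|\sum_{k=n_r}^{n-1}\lambda_k\langle e^k,x^k\rangle\Big|.$$

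**Lemma 11.** *In each case of Theorem 6 there is an event of probability one on which*
$$B_r=o(1)\,(1+\|x^{n_r}\|)\qquad(r\to\infty)$$
*for every initialization and every instance of (VIP), the instance being proximal in case (iii).*

**Proof.** Fix a large $r$. Write $N=N_r$, $\nu(j)=n(j_r+j)$ and $\mathcal G_j=[\nu(j),\nu(j+1)]$. To remove the variation of $\lambda_n$, we resample the orbit by setting
$$y_j=x^{\nu(j)}-(j_r+j-t_{\nu(j)})\,g^{\nu(j)}\qquad(0\le j\le N).$$
Then
$$y_{j+1}=y_j-\bar g_j+\xi_j-f_j,\qquad\xi_j=\sum_{n=\nu(j)}^{\nu(j+1)-1}\lambda_ne^n,\qquad f_j=\sum_{n=\nu(j)}^{\nu(j+1)-1}\mu\beta_nF(x^n).\tag{7}$$
Here $\bar g_j$ is the integral, from $j_r+j$ to $j_r+j+1$, of the step function equal to $g^n$ between $t_n$ and $t_{n+1}$. Thus $\bar g_j$ is a convex combination of the $g^n$ with $n\in\mathcal G_j$.

The $\xi_j$ do not depend on the problem, and they satisfy the hypotheses of Lemma 9 with $\sigma=N^{-\gamma}$. By (6) and the Borel–Cantelli lemma, there is a deterministic sequence $\delta_r\to0$ such that, almost surely, for all large $r$,
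$$A(y)\le\delta_rR\tag{8}$$
for all $y$ and $R$ satisfying the conditions in the relevant part of Lemma 9. The rest of the proof is deterministic. We verify those conditions with $R^2=CK$, where
$$K=1+\|x^{n_r}\|^2+A(y)+B_r .$$

*Condition (a).* Summing (5) gives $\|x^n\|^2\le CK$ on $[n_r,n_{r+1}]$ and $\sum_{n_r\le n<n_{r+1}}p_n\le CK$. One more application of (5) gives $p_{n_{r+1}}\le CK$. Hence the numbers
$$q_j=\frac KN+\sum_{n\in\mathcal G_j}\big(p_n+\bar e_n^2+\beta_n^2\|F(x^n)\|^2\big)\qquad(0\le j<N)$$
satisfy $\sum_jq_j\le CK$. For $n\in\mathcal G_j$ we have $\|g_i^n\|\le\sqrt{q_j}$, and the points $x^n$, $\varphi_i^n$ and $y_{j+1}$ lie within $C\sqrt{q_j}$ of $y_j$. This proves (a). It also gives
$$|\langle\bar g_j,y_j\rangle|\le Cq_j,\qquad|\langle f_j,y_k\rangle|\le CK/N\le Cq_j.\tag{9}$$

*Condition (b).* Let $n\in\mathcal G_j$ and $n'\in\mathcal G_k$. Monotonicity of $Id-T_i$ gives $\langle g_i^n-g_i^{n'},\varphi_{i-1}^n-\varphi_{i-1}^{n'}\rangle\ge0$. Replace the two points by $y_j$ and $y_k$, sum over $i$, and take convex combinations. This yields
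$$\langle\bar g_j-\bar g_k,y_j-y_k\rangle\ge-C(q_j+q_k).$$
By (7) and (9), the left side differs from $\Gamma(j,k)$ by $O(q_j+q_k)$. Hence $|\Gamma(j,k)|\le\Gamma(j,k)+C(q_j+q_k)$. Telescoping gives $\sum_j\Gamma(j,j+l)\le CK+2A(y)$, and (b) follows.

*Condition (c), for proximal instances.* Write $Id-T_i=\nabla\psi_i$ with $\min\psi_i=\psi_i(0)=0$. By Fact 2, $\psi_i(\varphi_{i-1}^{n'})\le p_{n'}$ for $n'\in\mathcal G_k$, and therefore $\psi_i(y_k)\le Cq_k$. Convexity gives $\langle g_i^n,\varphi_{i-1}^n-y_k\rangle\ge-\psi_i(y_k)$. Hence $\langle\bar g_j,y_j-y_k\rangle\ge-C(q_j+q_k)$, and
$$\|y_{j+1}-y_k\|^2-\|y_j-y_k\|^2\le2\langle\xi_j,y_j-y_k\rangle+C(q_j+q_k).$$
Put $j=k+s$ and sum over $0\le k\le N-l$ and $0\le s<l$. We obtain $\sum_k\|y_{k+l}-y_k\|^2\le l(4A(y)+CK)$, which is (c).

Thus (8) gives $A(y)=o(1)\sqrt K$. In the sum defining $B_r$, replace each $x^k$ by the corresponding $y_j$, and estimate the last incomplete group directly. This gives
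$$B_r\le A(y)+C\Big(\sum_{n=n_r}^{n_{r+1}}\bar e_n^2\Big)^{1/2}\sqrt K=o(1)\sqrt K .$$
Consequently $K\le1+\|x^{n_r}\|^2+o(1)\sqrt K$. Since $K\ge1$, we get $K\le2(1+\|x^{n_r}\|^2)$ for large $r$, and the lemma follows. ∎

### 4.2 Convergence Proof

**Proof of Theorem 6.** We work on the event of Lemma 11 and take any instance of the relevant class. For large $r$ and $n_r\le n\le n_{r+1}$, put $\pi_{r,n}=\prod_{k=n_r}^{n-1}(1-\alpha_k)$. Iterating (5) and summing the noise terms by parts, we get
$$\|x^n\|^2\le\pi_{r,n}\|x^{n_r}\|^2+C(1-\pi_{r,n})+4B_r,\tag{10}$$
where $C$ is the constant in (5). By (6), $\pi_{r,n_{r+1}}\le1-c$. So Lemma 11 and (10) show first that $\{x^{n_r}\}$ is bounded, and then that $\{x^n\}$ is bounded and $B_r\to0$.

Let $\delta>0$. We claim that there is $L$ such that
$$-2\mu\langle F(0),x^n\rangle\le\delta+Lp_n\qquad\text{for all }n\ge L.\tag{11}$$
Otherwise there is a subsequence along which $p_n\to0$, $-2\mu\langle F(0),x^n\rangle>\delta$ and $x^n\rightharpoonup z$. Along it, $g_i^n\to0$ and $\varphi_{i-1}^n-x^n\to0$ for each $i$. Fact 1 gives $z\in\mathcal C$. But $\langle F(0),z\rangle<0$, which is impossible because $0$ solves (VIP).

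Insert (11) into (4). Since $L\beta_n\le\varepsilon/2$ eventually, we have for large $n$
$$\|x^{n+1}\|^2\le(1-\alpha_n)\|x^n\|^2+2\lambda_n\langle e^n,x^n\rangle+2\delta\beta_n .$$
Thus (10) holds for large $r$ with $C=4\delta/(\mu\eta)$. As $B_r\to0$, we conclude that $\limsup_n\|x^n\|^2\le4\delta/(\mu\eta)$. Since $\delta$ is arbitrary, $x^n\to0=\bar u$. ∎

### 4.3 Preliminary Divergence Results

From now on $\lambda_n\equiv\lambda$. We shall prescribe an orbit and then find an operator that produces it. For a pair of indices $n,k$, write $\Delta X=X_n-X_k$.

**Lemma 12.** *Let $S$ be a linear isometry of a Hilbert space $\mathcal K$ with $\|S-Id\|\le1/h$, and let $W\ge h$. Suppose that two families $\{\varphi_n\},\{D_n\}$ in $\mathcal K$ satisfy, for all pairs of indices,*
$$\langle\Delta\varphi,\Delta D\rangle\ge\frac{3W}{\lambda h^2}\big(\|\Delta\varphi\|^2+\|\Delta D\|^2\big).\tag{12}$$
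*Then there is an FNE operator $T$ on $\mathcal K$ such that $(1-\lambda)\varphi_n+\lambda T\varphi_n=S(\varphi_n-D_n/W)$ for all $n$.*

**Proof.** Put $G_n=\varphi_n-S(\varphi_n-D_n/W)$ and $\Sigma=\|\Delta\varphi\|^2+\|\Delta D\|^2$. Then $\|\Delta G\|^2\le2\Sigma/h^2$, and
$$2\langle\Delta G,\Delta\varphi\rangle\ge\|\Delta\varphi\|^2-\|\Delta\varphi-\Delta D/W\|^2\ge\Big(\frac6\lambda-1\Big)\frac\Sigma{h^2}\ge\frac2\lambda\|\Delta G\|^2 .$$
So $\varphi_n\mapsto G_n/\lambda$ is well defined and FNE. By Fact 1, it extends to an operator $Id-T$ with $T$ FNE. ∎

Let $0<\gamma<7/12$. Let $\mathcal K$ be a separable infinite-dimensional Hilbert space and $v\in\mathcal K$ a unit vector. Let $\omega_2,\omega_3,\dots$ be i.i.d. real variables with mean $0$, variance $1$ and all moments finite. Fix $a>0$ and put $\sigma_t=a(1-\beta_t)\beta_{t-1}^\gamma$. We consider the recursion
$$\varphi_1=0,\qquad\varphi_{n+1}=(1-\beta_{n+1})\big((1-\lambda)\varphi_n+\lambda T\varphi_n\big)+\sigma_{n+1}\omega_{n+1}v.\tag{13}$$

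For a large integer $M$, set
$$h=M^3,\quad W=M^5,\quad N=M^6,\quad n_0=\lceil N^{1/b}\rceil,\quad I=[n_0-M^4,\,n_0+N+1],$$
$$\sigma=N^{-\gamma},\qquad s=\sigma\sqrt W=M^{5/2-6\gamma}.$$
The assumption $\gamma<7/12$ means exactly that $5/2-6\gamma>-1$. So we can fix $\delta\in(0,1)$ such that
$$\vartheta:=M^{-1+\delta}=o(s)\qquad(M\to\infty).\tag{14}$$

Identify $\mathcal K$, as a real Hilbert space, with the complex space $L^2([-1/h,1/h],\frac h2d\theta)$, so that $v$ is the constant function $1$. Let $S$ be multiplication by $e^{\mathrm i\theta}$. Then
$$\|S-Id\|\le\frac1h,\qquad\rho_l:=\langle S^lv,v\rangle=\frac{\sin(l/h)}{l/h},\qquad\Big\|\sum_jc_jS^jv\Big\|^2\le\pi h\sum_jc_j^2.\tag{15}$$

The orbit will have two parts. The first is a damped linear response to the noise:
$$L_1=0,\qquad L_{n+1}=(1-\beta_{n+1})(1-1/W)SL_n+\sigma_{n+1}\omega_{n+1}v .$$
The second carries a copy of the previous $W$ and the next $W$ noise values. Let $w_j=(1-(j/W)^2)_+^2$ and $w'_j=W(w_j-w_{j+1})$. For $n\in I$, put
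$$P_n=\frac1{\sqrt W}\sum_tw_{n-t}\,\omega_tS^{n-t}v,\qquad Q_n=\frac1{\sqrt W}\sum_tw'_{n-t}\,\omega_tS^{n-t}v,\qquad Z_n=P_n+Q_n .$$
Note that $P_{n+1}=S(P_n-Q_n/W)$.

**Lemma 13.** *With probability tending to one as $M\to\infty$, the following hold for all $n\in I$.*

*(i) $\|P_n\|\asymp1$, $\|Q_n\|\le C$, $\|L_n\|\le Cs$, $|\langle P_n,Q_n\rangle|\le C\vartheta$ and $\langle L_n,Z_n\rangle\ge cs$.*

*(ii) If $k\in I$, $0<n-k\le M^4$ and $\varrho=\min\{1,(n-k)/h\}$, then*
$$\|\Delta P\|+\|\Delta Q\|\le C\varrho,\qquad|\langle\Delta P,\Delta Q\rangle|\le C\vartheta\varrho^2,\qquad\langle\Delta L,\Delta Z\rangle\ge cs\varrho^2 .$$

*(iii) If $1\le k\le\max I$ and $|n-k|>M^4$, then $|\langle L_k,Z_n\rangle|\le C\vartheta(s+\|L_k\|)$. If also $k\in I$, then $|\langle P_k,Q_n\rangle|\le C\vartheta$.*

**Proof.** Each of these vectors has the form
$$X_n=\sum_tc_X(n,t)\,\omega_tS^{n-t}v=\mathsf X_n\omega$$
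for a deterministic linear map $\mathsf X_n$. By (15),
$$\|\mathsf X_n\|_{HS}=\|c_X(n,\cdot)\|_2,\qquad\|\mathsf X_n\|_{op}\le\sqrt{\pi h}\,\|c_X(n,\cdot)\|_\infty,$$
$$\mathbb E\langle X_n,Y_k\rangle=\rho_{n-k}\sum_tc_X(n,t)c_Y(k,t).\tag{16}$$
There are $N^{O(1)}$ pairs $(n,k)$, so Fact 4 controls all deviations from the mean simultaneously.

The sequences $w,w'$ are bounded, are supported in $[-W,W]$, and have increments $O(1/W)$. Hence
$$\|\mathsf Y_n\|_{HS}\le C,\qquad\|\mathsf Y_n\|_{op}\le C/M\qquad(Y=P,Q,Z).\tag{17}$$

Next, $c_L(n,t)=\sigma_t(1-1/W)^{n-t}\prod_{j=t+1}^n(1-\beta_j)$ for $2\le t\le n$, and $c_L(n,t)=0$ otherwise. For $n_0/2\le n\le3n_0$ we have
$$0\le c_L(n,t)\le C\sigma e^{-(n-t)/(2W)},\qquad c_L(n,t)\ge c\sigma\ \text{ if }0\le n-t\le W.\tag{18}$$
For the upper bound, use $\sigma_t\le C\sigma(n/t)^{b\gamma}$. When $t<n/2$, the factor $(n/t)^{b\gamma}$ is absorbed by $e^{-n/(4W)}$, because $W\le(2n)^{5/6}$. Thus, in this range of $n$, $\|\mathsf L_n\|_{HS}\le Cs$ and $\|\mathsf L_n\|_{op}\le Cs/M$.

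(i) We have $\mathbb E\|P_n\|^2\asymp1$, $\mathbb E\|Q_n\|^2\le C$ and $\mathbb E\|L_n\|^2\le Cs^2$. Since $w'_j\ge0$ for $j\ge0$, (16) and (18) give
$$\mathbb E\langle P_n,Q_n\rangle=\tfrac12\sum_j(w_j-w_{j+1})^2=O(1/W),\qquad\mathbb E\langle L_n,Z_n\rangle\ge cs.\tag{19}$$
The deviations from the mean are $\prec1/M$ for products of $P_n$ and $Q_n$, $\prec s/M$ for $\langle L_n,Z_n\rangle$, and $\prec s^2/M$ for $\|L_n\|^2$. This proves (i).

(ii) Put $l=n-k$. Then $l/W\le\varrho/M$, $\sqrt{l/W}\le\varrho\sqrt M$ and $1-\rho_l\asymp\varrho^2$.

For $Y=P,Q,Z$, the map $\mathsf Y_{j+1}-\mathsf Y_j$ is $(S-Id)\mathsf Y_j$ plus a map of the above form with $O(W)$ coefficients of size $O(W^{-3/2})$. So it satisfies (17) with an extra factor $1/h$. Together with (17), this gives
$$\|\Delta\mathsf Y\|_{HS}\le C\varrho,\qquad\|\Delta\mathsf Y\|_{op}\le C\varrho/M.$$
Also, $L_n$ equals $(1-O(l/W))S^lL_k$ plus $l$ terms with coefficients $O(\sigma)$. Hence
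$$\|\Delta\mathsf L\|_{HS}\le Cs\varrho+C\sigma\sqrt l\le Cs\varrho\sqrt M,\qquad\sum_t|\Delta c_L|\le C\sigma l .$$
So the deviations from the mean are $\prec\varrho^2/M$ for products of $\Delta P$ and $\Delta Q$, and $\prec s\varrho^2/\sqrt M$ for $\langle\Delta L,\Delta Z\rangle$. In particular, the first assertion holds.

For the other two, (16) gives
$$\mathbb E\langle\Delta X,\Delta Y\rangle=(1-\rho_l)\big(\mathbb E\langle X_n,Y_n\rangle+\mathbb E\langle X_k,Y_k\rangle\big)+\rho_l\sum_t\Delta c_X\,\Delta c_Y .$$
We have $|\Delta c_Y|\le ClW^{-3/2}$ for $Y=P,Q,Z$. Thus the last sum is $O(l^2/W^2)=O(\varrho^2/M^2)$ for $(X,Y)=(P,Q)$, and $O(s\varrho^2/M^2)$ for $(X,Y)=(L,Z)$. Now (19) proves (ii).

(iii) Here $|\rho_{n-k}|\le1/M$. If $k\ge n_0/2$, the assertions follow from (16), Fact 4 and the norm bounds above. If $k<n_0/2$, then $L_k$ and $Z_n$ are independent. Conditioning on $L_k$ and using Fact 3 and (17), we get $|\langle L_k,Z_n\rangle|\prec\|L_k\|/M$. ∎

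**Lemma 14.** *Almost surely, for every $\Lambda>0$ there is an FNE operator $T$ on $\mathcal K$ with $T0=0$ for which the solution of (13) satisfies $\sup_n\|\varphi_n\|\ge\Lambda$.*

**Proof.** Almost surely, the conclusions of Lemma 13 hold for infinitely many $M$. Fix $\Lambda$ and take such an $M$ sufficiently large. Until the last paragraph of the proof, constants may depend on $\Lambda$. Put
$$\chi_n=\Lambda\Big(\frac{(n-n_0)_+}N\Big)^2,\qquad\tau_n=W\Big(\frac{\chi_{n+1}}{1-\beta_{n+1}}-\chi_n\Big).$$
Both vanish for $n<n_0$. On $I$ we have $\chi_n\le C$ and $|\tau_n|\le C/M$, and both sequences have increments $O(1/N)$. For $1\le n\le n_0+N$, define
$$\varphi_n=L_n+\chi_nP_n,\qquad D_n=L_n+\chi_nQ_n-\tau_n(P_n-Q_n/W),$$
omitting terms whose coefficient is zero. Then $\varphi_1=D_1=0$, and for $n<n_0+N$,
$$\varphi_{n+1}=(1-\beta_{n+1})S(\varphi_n-D_n/W)+\sigma_{n+1}\omega_{n+1}v .$$
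If (12) holds, Lemma 12 therefore gives an FNE operator with $T0=0$ for which these points solve (13). The factor in (12) equals $3/(\lambda M)$.

Let $k<n$. If $n<n_0$, then $\Delta\varphi=\Delta D$, and (12) is clear. Suppose that $n\ge n_0$, and write $u=\|\Delta L\|$, $\chi=\chi_n$ and $\varrho=\min\{1,(n-k)/h\}$. We claim that $u\ge cs\varrho$ and that there are vectors $U,U'$ with
$$\Delta\varphi=\Delta L+U+O(\vartheta\varrho),\qquad\Delta D=\Delta L+U'+O(\vartheta\varrho),\tag{20}$$
$$\|U\|+\|U'\|\le C\chi\varrho,\qquad|\langle U,U'\rangle|\le C\vartheta\chi\varrho^2,\qquad\langle\Delta L,U+U'\rangle\ge cs\chi\varrho^2-C\vartheta\varrho u.\tag{21}$$

**Case 1.** Suppose that $n-k\le M^4$. Take $U=\chi\Delta P$ and $U'=\chi\Delta Q$. Then (21) follows from Lemma 13(ii). So does $C\varrho u\ge\langle\Delta L,\Delta Z\rangle\ge cs\varrho^2$. The remainders in (20) are $O(\varrho/M+(n-k)/N)=O(\varrho/M)$.

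**Case 2.** Suppose that $n-k>M^4$, so that $\varrho=1$. Take $U=\chi_nP_n-\chi_kP_k$ and $U'=\chi_nQ_n-\chi_kQ_k$. Note that $0\le\chi_k\le\chi$, and that $\chi_k=\tau_k=0$ unless $k\in I$. Lemma 13(i) and (iii) give (20) and the first two bounds in (21). Since $\|L_k\|\le u+Cs$, they also give
$$\langle\Delta L,Z_n\rangle\ge cs-C\vartheta u,\qquad\text{and}\qquad-\langle\Delta L,Z_k\rangle\ge0\ \text{ if }k\in I .$$
This yields the last bound in (21). Since $\|Z_n\|\le C$, it also yields $u\ge cs$.

The claim is proved. By (14), we have $\vartheta=o(s)$ and $\vartheta\varrho=o(u)$, uniformly in $n$ and $k$. Therefore
$$\langle\Delta\varphi,\Delta D\rangle\ge u^2+cs\chi\varrho^2-C\vartheta\varrho(u+\chi\varrho+\vartheta\varrho)\ge c\,(u^2+s\chi\varrho^2),$$
while $\|\Delta\varphi\|^2+\|\Delta D\|^2\le C(u^2+\chi\varrho^2)$. Since $1/M=o(\min\{1,s\})$, inequality (12) holds for large $M$.

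Finally, at $n=n_0+N$, Lemma 13(i) gives
$$C\|\varphi_n\|\ge\langle\varphi_n,Z_n\rangle\ge\Lambda\big(\|P_n\|^2+\langle P_n,Q_n\rangle\big)\ge c\Lambda ,$$
with $c$ and $C$ independent of $\Lambda$. As $\Lambda$ is arbitrary, the lemma follows. ∎

### 4.4 Divergence Proof

**Proof of Theorem 7.** In the setting of the theorem,
$$\varphi_0^n=(1-\beta_n)x^n,\qquad x^{n+1}=(1-\lambda)\varphi_0^n+\lambda T_1\varphi_0^n+\lambda e^n,\qquad e^n=\beta_n^\gamma\sum_i\zeta_i^n .$$

(i) Absorb the signs into the $v_n$. For large $r$, put $N=n_{r+1}-n_r$. Let $S$ be the cyclic shift $v_n\mapsto v_{n+1}$ on $\operatorname{span}\{v_n:n_r\le n<n_{r+1}\}$. Let $\Pi$ be its real spectral projection for the eigenvalues $e^{\mathrm i\theta}$ with $|\theta|\le N^{-1/2}$. Then $\|\Pi v_n\|^2=\operatorname{rank}\Pi/N\ge cN^{-1/2}$.

Apply Lemma 12 to all vectors in the range of $\Pi$, with $D=\varphi$, $h=\sqrt N$ and $W=\lambda N/6$. It shows that the linear operator $T$ defined on this range by $(1-\lambda)Id+\lambda T=(1-1/W)S$ is FNE. Let $T_1$ be the direct sum of these operators over all large $r$, extended by the identity on the orthogonal complement.

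We have $\Pi x^{n_r}=0$ and $S\Pi v_n=\Pi v_{n+1}$ for $n_r\le n<n_{r+1}-1$. So all errors of the window add up in the same direction:
$$\Pi x^{n_{r+1}}=\Big(\sum_{n=n_r}^{n_{r+1}-1}\lambda\beta_n^\gamma\prod_{j=n+1}^{n_{r+1}-1}(1-\beta_j)(1-1/W)\Big)\Pi v_{n_{r+1}-1}.$$
By (6), $\|x^{n_{r+1}}\|\ge cN^{1-\gamma}N^{-1/4}\ge c$.

(ii) Let $E$ be the finite-dimensional subspace. Choose a unit vector $v\in E$ such that $\langle\sum_i\zeta_i^n,v\rangle=\varsigma\omega_{n+1}$, where $\varsigma>0$ and $\mathbb E\omega_{n+1}^2=1$. Let $\mathcal H_0$ be the sum of $\mathbb Rv$ and a closed separable infinite-dimensional subspace of $E^\perp$. Decompose $\mathcal H_0=\bigoplus_{l\ge1}\mathcal K_l$ orthogonally into infinite-dimensional subspaces, in such a way that $v=\sum_l2^{-l/2}v^{(l)}$ with unit vectors $v^{(l)}\in\mathcal K_l$.

Apply Lemma 14 in each $\mathcal K_l$, with $a=\lambda\varsigma2^{-l/2}$ and $\Lambda=l$. Almost surely, this gives operators $T^{(l)}$ for all $l$. They are FNE and fix the origin. So their direct sum, extended by the identity on $\mathcal H_0^\perp$, is an FNE operator $T_1$ on $\mathcal H$ with $T_10=0$. The $\mathcal K_l$-component of $\varphi_0^n$ solves (13) with $T=T^{(l)}$. Hence $\sup_n\|x^n\|\ge\sup_n\|\varphi_0^n\|\ge l$ for every $l$.

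(iii) With $v$ as in (ii), the variables $X_n=\langle x^n,v\rangle$ satisfy
$$X_{n+1}=(1-\beta_n)X_n+\lambda\varsigma\beta_n^\gamma\omega_{n+1}.$$
For large $n$, the last $\lfloor n^b/2\rfloor$ noise terms give $\mathbb EX_n^2\ge c\beta_n^{2\gamma-1}\ge c$. Fact 3 gives $\mathbb EX_n^4\le C(\mathbb EX_n^2)^2$. By the Paley–Zygmund inequality, $X_n$ does not tend to $0$ in probability. Since $\sum_n\beta_n=\infty$, the event $\{X_n\to0\}$ is a tail event, so it has probability zero. ∎

**Remark 15.** We close by comparing the results with earlier work.

(i) If the problem and the initialization are fixed in advance, then $\gamma>1/2$ suffices, by the usual martingale argument. Put $a_r=1+\|x^{n_r}\|$ and take $0<\delta<\gamma-1/2$. By Fact 3, the partial sums of $a_r^{-1}\lambda_n\langle e^n,x^n\rangle\mathbf 1\{\|x^n\|\le N_r^\delta a_r\}$ over the $r$th window tend to zero almost surely. By (5) and induction on $n$, the indicator equals one throughout the window for large $r$. This gives the conclusion of Lemma 11 for that problem. Thus, in the setting of Theorem 7(ii) with $1/2<\gamma<7/12$, every problem is solved for almost every realization, yet almost every realization fails on some problem.

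(ii) The exponent $7/12$ is a nonlinear effect. By von Neumann's inequality and the Salem–Zygmund estimate [17], for most choices of signs we have $\|\sum_{t<N}\pm V^t\|=O(\sqrt{N\log N})$ for all linear contractions $V$ at once. This corresponds to the exponent $1/2$; see [1, 8] for the related theory of random weights.

(iii) Several ingredients are borrowed. The shifts in Lemma 9 follow van der Corput's method, and the grid argument in Proposition 5 follows [17]. Condition (b) is a quantitative form of the near shift invariance of inner products used in nonlinear ergodic theory [6]. The idea of prescribing an orbit and extending by Kirszbraun's theorem appears in [12]; see [13] for the extension theorem.

## 5 Conclusion

We determined the critical decay exponents at which independent centered added information leaves the sequential constraint method convergent on all problems simultaneously. They are $7/12$ for finite-dimensional noise, $3/4$ for unrestricted noise, and $1/2$ for proximal constraints. Sharpness was proved for constant relaxation in infinite-dimensional spaces. We have not settled the endpoint $\gamma=7/12$, or the critical exponent for firmly nonexpansive operators when $\mathcal H$ itself is finite-dimensional.
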